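# Exact Fritz John Type Duality and Hidden Convexity for Control Problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Fritz John type dual, whose only unknown is a homogeneous multiplier arc, is formulated for a control problem with compact constraints, convex velocity sets, convex end sets and a quasiconvex terminal cost. If the Hamiltonian is convex in the state directions orthogonal to the multiplier, there is no duality gap, and no regularity condition is needed. For continuous systems on an open convex set $\Omega\subset R^n$, this convexity is also necessary for the gap to vanish for all such data on all subintervals. The main theorem determines these systems when $\Omega$ contains a plane or the velocity sets have dimension at most $n-2$. They are exactly the systems that can be written as $\dot x=u-u_0x$, with $(x,u_0,u)$ confined at each time to a convex set. A Charnes-Cooper substitution then makes the feasible set convex. Both dimension thresholds are sharp.

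**Keywords:** Control Problem; Fritz John Type Dual; Generalized Convexity; Hidden Convexity; Fractional Programming

## 1. Introduction

Models of advertising, inventories, epidemics and harvested populations lead to control problems with nonlinear state equations. In such models it is often easier to find a good control than to prove that none is better. A dual problem supplies the proof, provided that its value equals that of the original problem.

Mond and Hanson [1] established duality for control problems under convexity, and Rockafellar [2] developed the general convex theory. Mond and Smart [3] replaced convexity by invexity. The paper [4], which is our starting point, used pseudoconvex and quasiconvex functionals, and built its dual on the Fritz John conditions in order to avoid a normality assumption. All these hypotheses are sufficient ones. They leave open how far convexity can be weakened if an adjoint arc is still to certify the optimal value.

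Vinter [5] obtained a dual without a gap for nonconvex problems, but its unknown is an arbitrary smooth function of time and state. Sufficient conditions that use only an adjoint arc were given by Arrow (see [6]), Blagodatskih [7], and Antipina and Dykhta [8]. Convexity of reachable sets of nonlinear systems has been proved for small initial balls, small controls or short times; see Reißig [9] and the work of Pliś, Łojasiewicz and Polyak discussed there.

In this paper we keep the homogeneous multipliers of [4], but impose the dual inequality only on the hyperplane that they define. This device is borrowed from barrier certificates [10]. For systems with compact convex velocity sets we prove the following.

1) If the Hamiltonian is convex along lines orthogonal to the multiplier, there is no duality gap (Theorem 4). The constraint set must be compact, but no constraint qualification, controllability or Lipschitz condition is required.

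2) For a continuous system on an open convex set $\Omega\subset R^n$, this condition is necessary for the gap to vanish for all convex data on all subintervals (Theorem 5).

3) If $\Omega$ contains a plane, or the velocity sets have dimension at most $n-2$, every such system is the central projection of a convex system with one more state variable (Theorem 6). On $R^n$, $n\ge2$, this gives an explicit list.

4) For $n\geq 2$, the conclusion of 3) fails on every $\Omega$ that contains no plane, and it can fail with velocity sets of dimension $n-1$ (Theorem 7).

The third statement is the main result. In the two cases it covers, fractional programming provides the only generalization of convex dynamics that retains exact duality. For a system without controls it reduces to the classical fact that only projective vector fields carry segments to segments.

## 2. Control Problem and Related Preliminaries

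Let $I=[a,b]$, let $A,B\subset R^n$ be nonempty compact convex sets, and let $f:R^n\to R$ be lower semicontinuous and quasiconvex. For continuous $h$ and $g$, consider the problem

**(CP):** Minimize $f(x(b))$ subject to

$$x(a)\in A,\qquad x(b)\in B, \tag{1}$$

$$\dot x=h(t,x,u),\qquad g(t,x,u)\le0\qquad\text{for almost all }t\in I. \tag{2}$$

States are absolutely continuous and controls are measurable. An integral cost can be carried by an additional state variable. Put

$$F(t,x)=\{h(t,x,u):g(t,x,u)\le0\},\qquad H(t,x,z)=\min_{v\in F(t,x)}z\cdot v,$$

with $\min\emptyset=\inf\emptyset=+\infty$. We work directly with $F$, and call a solution of $\dot x\in F(t,x)$ a *trajectory*. Two classes of systems will be used.

1) A *compact system* has compact graph and convex, possibly empty, values. It arises from (2) when the set $\{g\le0\}$ is compact and the velocity sets are convex. By Filippov's lemma, every trajectory is then generated by a control. Pure state constraints and degenerate mixed constraints are allowed.

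2) A *continuous system* on a nonempty open convex set $\Omega\subset R^n$ is Hausdorff continuous on $I\times\Omega$ and has nonempty compact convex values. Imposing a state constraint $x\in D$, with $D\subset\Omega$ compact and convex, makes it a compact system.

Let $\mathcal R(T)$ be the set of end points of trajectories on $[a,T]$ that start in $A$, with $\mathcal R(a)=A$. We write $\hat x=(1,x)$. A vector $P=(p,z)\in R\times R^n$ is identified with the affine function $P\cdot\hat x=p+z\cdot x$.

We need two known results.

**Proposition 1 (Compactness [11]):** For a compact system, $\mathcal R(T)$ is compact.

**Proposition 2 (Viability [11,12]):** Let $S\subset R^N$ be locally compact, and let $\Psi$ be upper semicontinuous on $S$ with nonempty compact convex values. Suppose that for each $y\in S$ there are $w\in\Psi(y)$, $\tau_j\downarrow0$ and $y_j\in S$ with $(y_j-y)/\tau_j\to w$. Then from each point of $S$ there is a local solution of $\dot y\in\Psi(y)$ that remains in $S$.

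## 3. Sufficiency and Necessity of Fritz John Type Criteria

**Definitions:** 1) A system is *orthogonally convex* if, for all $t$ and $z$, the function $H(t,\cdot,z)$ is convex on every segment orthogonal to $z$. The case $z=0$ says that the domain of $F(t,\cdot)$ is convex. By separation, an equivalent condition is

$$(1-\lambda)F(t,x_0)+\lambda F(t,x_1)\subset F(t,x_\lambda)+R(x_1-x_0),\qquad 0<\lambda<1, \tag{3}$$

where $x_\lambda=(1-\lambda)x_0+\lambda x_1$. Without its last term, (3) would say that $F(t,\cdot)$ has convex graph.

2) For a compact system and $P=(p,z)$, let $G(t,P)$ be the set of $N\in R^{n+1}$ such that

$$N\cdot\hat x+z\cdot v>0\quad\text{whenever }v\in F(t,x)\text{ and }P\cdot\hat x=0. \tag{4}$$

A *multiplier arc* on $[a,T]$ is a continuous, piecewise $C^1$ function $P(t)$ such that $P(a)$ is positive on $A$ and $\dot P(t)\in G(t,P(t))$. At a corner both one-sided derivatives must satisfy the inclusion. For $T=a$ only the initial condition is imposed.

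Each $G(t,P)$ is convex and contains all sufficiently large constant functions. The graph of $G$ is relatively open, because the graph of $F$ is compact.

Put $B_\gamma=\{x\in B:f(x)\le\gamma\}$. Our criterion for a feasible arc $\bar x$ is the following.

**(FJ):** For each $\gamma<f(\bar x(b))$ there is a multiplier arc on $I$ with $P(b)$ negative on $B_\gamma$.

Like the Fritz John conditions, this criterion is homogeneous, and no multiplier is normalized.

**Theorem 1 (Sufficiency):** For any compact system, the terminal value of a multiplier arc on $[a,T]$ is positive on $\mathcal R(T)$. Hence (FJ) implies optimality.

**Proof:** Let $x(t)$ be a trajectory from $A$, and put $\phi(t)=P(t)\cdot\hat x(t)$. Then $\phi(a)>0$. Suppose that $\phi$ has a first zero $t_*$. There are $t_j\uparrow t_*$ with $\dot\phi(t_j)<0$ and $\dot x(t_j)\in F(t_j,x(t_j))$. A limit point $v$ of $\dot x(t_j)$ lies in $F(t_*,x(t_*))$ and satisfies

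$$\dot P(t_*-)\cdot\hat x(t_*)+z(t_*)\cdot v\le0.$$

This contradicts (4). Under (FJ), therefore, $\mathcal R(b)$ misses $B_\gamma$ for every $\gamma<f(\bar x(b))$. ∎

**Theorem 2 (Necessity):** For an orthogonally convex compact system, $\mathcal R(T)$ is convex, and every affine function positive on $\mathcal R(T)$ is the terminal value of a multiplier arc on $[a,T]$. Hence optimality implies (FJ).

**Proof:** Let $\mathcal P(T)$ be the set of terminal values of multiplier arcs on $[a,T]$, and put

$$K(T)=\{x:P\cdot\hat x\ge0\text{ for all }P\in\mathcal P(T)\}.$$

Then $K(a)=A$, and $\mathcal R(T)\subset K(T)$ by Theorem 1.

*Step 1. The set $\mathcal P(T)$ is a convex cone.* Only convexity for $T>a$ needs proof. Let $P_0,P_1$ be multiplier arcs, and put $P_\mu=(p_\mu,z_\mu)=(1-\mu)P_0+\mu P_1$ for $0\le\mu\le1$. Call $\theta\in R$ admissible at $(t,\mu)$ if

$$\dot P_\mu(t)+\theta\,(P_1(t)-P_0(t))\in G(t,P_\mu(t)).$$

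To see that an admissible $\theta$ exists, consider on the affine set $\{x:P_\mu\cdot\hat x=0\}$ the functions

$$\psi(x)=\dot P_\mu\cdot\hat x+H(t,x,z_\mu),\qquad e(x)=(P_1-P_0)\cdot\hat x.$$

The function $\psi$ is convex by hypothesis. It is lower semicontinuous and has compact effective domain. Where $e=0$, both $P_0$ and $P_1$ vanish, so (4) gives $\psi>0$. Thus

$$s\mapsto\min\{\psi(x):e(x)=s\}$$

is convex, lower semicontinuous, bounded below, and positive (possibly infinite) at $0$. It has an affine minorant $c-\theta s$ with $c>0$. Then $\psi+\theta e>0$, so $\theta$ is admissible.

Take a closed interval on which both arcs are $C^1$. There admissibility is an open condition in $(t,\mu,\theta)$ and a convex condition in $\theta$. Moreover, $\theta=0$ is admissible for $\mu=0,1$. A partition of unity gives a smooth admissible function $\theta(t,\mu)$ that vanishes for $\mu=0,1$.

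Solve $\dot\mu=\theta(t,\mu)$ backward from any $\mu(T)\in[0,1]$, one such interval at a time. The solution remains in $[0,1]$, and $P_{\mu(t)}(t)$ is a multiplier arc with the required terminal value.

*Step 2. Every $P$ positive on $K(T)$ belongs to $\mathcal P(T)$.* Choose a closed ball containing $A$ and the domains of all the maps $F(t,\cdot)$. An affine function positive on this ball gives a constant multiplier arc. Hence $K(T)$ lies in the ball, and the dual cone of $\mathcal P(T)$ is

$$\{0\}\cup\{s\hat x:s>0,\ x\in K(T)\}.$$

By Step 1 and the bipolar theorem, the closure of $\mathcal P(T)$ consists of the affine functions nonnegative on $K(T)$. A function positive on this compact set is interior to the closure, and so belongs to the convex set $\mathcal P(T)$.

*Step 3. The graph of $K$ is closed, and $F(T,x)\ne\emptyset$ for $T>a$ and $x\in K(T)$.* A multiplier arc can be restricted to a shorter interval. If $T<b$, it can also be continued slightly beyond $T$, with a large constant function as its derivative. Closedness follows by passing to the limit in $P(t_j)\cdot\hat x_j\ge0$.

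Suppose that $F(T,x)=\emptyset$. Choose $P$ negative at $x$ and positive on the compact convex domain of $F(T,\cdot)$. For some $\delta\in(0,T-a)$, it is positive on the domain of $F(t,\cdot)$ for all $t\in[T-\delta,T]$. The arc that equals the constant function $1$ up to time $T-\delta$, and then moves linearly to $P$, satisfies (4) vacuously. Hence $x\notin K(T)$.

*Step 4. For $T>a$ and $x_0\in K(T)$,*

$$\liminf_{\tau\downarrow0}\ \tau^{-1}\operatorname{dist}\big(K(T-\tau),\,x_0-\tau F(T,x_0)\big)=0. \tag{5}$$

Otherwise the distance exceeds $\varepsilon\tau$ for some $\varepsilon>0$ and all small $\tau$. By separation there are unit vectors $z_\tau$ such that

$$P_\tau\cdot\hat x=z_\tau\cdot(x-x_0)+\tau\big(H(T,x_0,z_\tau)-\varepsilon\big)$$

is positive on $K(T-\tau)$. If that set is empty, any unit vector will do. Step 2 gives $P_\tau\in\mathcal P(T-\tau)$. Along a sequence, $z_\tau\to z$ and $P_\tau\to P=(-z\cdot x_0,z)$.

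On the hyperplane $P\cdot\hat x=0$, the function $H(T,\cdot,z)$ is convex, lower semicontinuous and finite at $x_0$. It therefore has there a strict affine minorant $-N$ with

$$-N\cdot\hat x_0>H(T,x_0,z)-\varepsilon/2.$$

Thus $N\in G(T,P)$. Since the graph of $G$ is open, the constant derivative $N$ continues the arc ending at $P_\tau$ over $[T-\tau,T]$, for small $\tau$ in the sequence. Hence $P_\tau+\tau N\in\mathcal P(T)$. But for small $\tau$,

$$(P_\tau+\tau N)\cdot\hat x_0<\tau\big(H(T,x_0,z_\tau)-H(T,x_0,z)-\varepsilon/2\big)<0.$$

This contradicts $x_0\in K(T)$.

*Step 5.* By Steps 3 and 4, Proposition 2 applies to

$$S=\{(t,x):a<t\le b,\ x\in K(t)\},\qquad \Psi(t,x)=\{-1\}\times(-F(t,x)).$$

So a trajectory runs backward from each point of $K(T)$ within the graph of $K$. Velocities are bounded and this graph is closed, so the trajectory extends to time $a$, where it lies in $K(a)=A$. Therefore $K(T)=\mathcal R(T)$, and Step 2 gives the assertion about terminal values.

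If $\bar x$ is optimal, strict separation of the compact convex sets $\mathcal R(b)$ and $B_\gamma$ now gives (FJ). ∎

## 4. Fritz John Type Duality

We associate with (CP) the following dual, whose unknown is a continuous, piecewise $C^1$ arc $(p,z)$.

**(FJD):** Maximize $\ \inf\{f(x):x\in B,\ p(b)+z(b)\cdot x\ge0\}$ subject to

$$p(a)+z(a)\cdot x>0,\qquad x\in A, \tag{6}$$

$$\dot p+\dot z\cdot x+z\cdot h(t,x,u)>0\quad\text{whenever }g(t,x,u)\le0\text{ and }p+z\cdot x=0. \tag{7}$$

Its feasible points are the multiplier arcs on $I$. Since the inequalities are strict, the supremum need not be attained.

**Theorem 3 (Weak Duality):** For every compact system, $\inf(\mathrm{CP})\ge\sup(\mathrm{FJD})$.

**Proof:** By Theorem 1, the end point of every feasible arc belongs to the set over which the dual objective takes its infimum. ∎

**Theorem 4 (Strong Duality):** For every orthogonally convex compact system, $\inf(\mathrm{CP})=\sup(\mathrm{FJD})$, whether or not (CP) is feasible.

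**Proof:** Let $\gamma<\inf(\mathrm{CP})$. The compact convex sets $\mathcal R(b)$ and $B_\gamma$ are disjoint, so some affine function is positive on the first and negative on the second. By Theorem 2 it is the terminal value of a multiplier arc. The dual objective of that arc is at least $\gamma$. ∎

**Definition:** A continuous system on $\Omega$ has *exact duality* if $\inf(\mathrm{CP})=\sup(\mathrm{FJD})$ on every subinterval of $I$, for every compact convex state constraint $D\subset\Omega$ and all $A$, $B$, $f$ as in Section 2.

**Theorem 5 (Converse of Strong Duality):** A continuous system has exact duality if and only if it is orthogonally convex.

**Proof:** A convex state constraint preserves (3), so Theorem 4 gives one implication.

Assume exact duality, and take $A\subset B=D$. We first show that the reachable set is convex. If a point $y$ of its convex hull were not reachable, then $f(x)=|x-y|^2$ would give a positive primal value, by Proposition 1. By Theorem 1, every multiplier arc has terminal value positive at $y$. The dual value would then be zero, a contradiction.

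Now fix $t<b$, points $x_0,x_1\in\Omega$ and velocities $v_i\in F(t,x_i)$. Take $A=[x_0,x_1]$, a compact convex neighbourhood $D\subset\Omega$ of $A$, and the interval $[t,t+\tau]$. Apply Peano's theorem to the continuous field that selects the point of $F$ nearest to $v_i$. This gives a trajectory from $x_i$ to $x_i+\tau v_i+o(\tau)$.

Put $v_\lambda=(1-\lambda)v_0+\lambda v_1$. By convexity, a point $y_\tau=x_\lambda+\tau v_\lambda+o(\tau)$ is reached from some $a_\tau\in A$. The trajectory reaching it stays within $O(\tau)$ of $x_\lambda$. Its mean velocity

$$\frac{y_\tau-a_\tau}{\tau}=v_\lambda+\frac{x_\lambda-a_\tau}{\tau}+o(1)$$

is therefore within $o(1)$ of $F(t,x_\lambda)$. Hence $v_\lambda$ belongs to the closed set $F(t,x_\lambda)+R(x_1-x_0)$, which is (3). The case $t=b$ follows from the continuity of $H$. ∎

## 5. Hidden Convexity of Systems with Exact Duality

**Definition:** A continuous system is *fractionally convex* if for each $t$ there is a multifunction $C(t,\cdot)$ from $\Omega$ to $R\times R^n$, with nonempty compact values and convex graph, such that

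$$F(t,x)=\{u-u_0x:(u_0,u)\in C(t,x)\}. \tag{8}$$

We call $C$ a *lift* of $F$.

**Theorem 6 (Hidden Convexity):** Let $F$ be a continuous system on $\Omega\subset R^n$. Assume that either

(A₁): $\Omega$ contains a two-dimensional plane, or

(A₂): $\dim F(t,x)\le n-2$ for all $(t,x)$.

Then $F$ has exact duality if and only if it is fractionally convex.

Hypothesis (A₁) holds when the system is defined for all values of two of the state variables. Hypothesis (A₂) holds for every control-affine system with at most $n-2$ inputs.

One implication needs neither hypothesis. Under (8),

$$H(t,x,z)=\min\{z\cdot u-(z\cdot x)u_0:(u_0,u)\in C(t,x)\},$$

which is convex in $x$ when $z\cdot x$ is held fixed. Theorem 5 then gives exact duality.

For the other implication, Theorem 5 allows us to assume orthogonal convexity. We fix $t$ and omit it from the notation. A *projective field* is a map

$$Q(x)=q+Mx+(c\cdot x)x.$$

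Adding $Q$ to $F$ preserves orthogonal convexity, since $z\cdot Q$ is affine on lines orthogonal to $z$. It also preserves fractional convexity: add $(-c\cdot x,\,q+Mx)$ to $C(x)$.

We require three lemmas. The first is elementary. The second is a version of the classical computation of projective fields. The third rests on a stability argument of Hyers-Ulam type.

**Lemma 1:** Let $S(\tau)$, $\tau\in R^j$, be nonempty compact convex subsets of a Euclidean space. If $\sigma(\tau,z)=\min z\cdot S(\tau)$ is convex in $\tau$ for every $z$, then $S(\tau)=S(0)+L\tau$ with $L$ linear.

**Proof:** The function $\sigma(\tau,z)+\sigma(\tau,-z)$ is convex and nonpositive on $R^j$, hence constant. So $\sigma(\tau,z)=\sigma(0,z)+\beta(z)\cdot\tau$. Now $\beta(z)\cdot\tau=\lim_{s\to\infty}\sigma(s\tau,z)/s$ is concave and positively homogeneous in $z$. The same holds for $-\tau$, so $\beta$ is linear. ∎

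Suppose that the line $x+R\xi$ lies in $\Omega$. Lemma 1, applied to the projections of $F(x+s\xi)$ on $\xi^\perp$, gives a vector $w$ such that

$$H(x+s\xi,z)=H(x,z)+s\,z\cdot w\qquad\text{for all }s\in R,\ z\perp\xi. \tag{9}$$

**Lemma 2:** Let $2\le d\le n$, and let $\xi^\flat$ denote the first $d$ coordinates of $\xi\in R^n$.

(i) For an $R^d$-valued distribution $v$, each third derivative of each component is a finite linear combination, independent of $v$, of terms $\partial_\eta\partial_\xi^2(\zeta\cdot v)$ with $\zeta\cdot\xi^\flat=0$.

(ii) Let $v$ be continuous on a ball or on $R^n$. Suppose that $\zeta\cdot v$ is affine in the direction $\xi$ whenever $\zeta\cdot\xi^\flat=0$. Then $v(x)=q+Mx+(c\cdot x)x^\flat$.

**Proof:** Let $v$ first be homogeneous quadratic, with $\zeta\cdot v(\xi)=0$ whenever $\zeta\cdot\xi^\flat=0$. Then $\xi_iv_j=\xi_jv_i$ for $i,j\le d$. Hence $\xi_1$ divides $v_1$, and $v(\xi)=(c\cdot\xi)\xi^\flat$.

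Next let $T$ be symmetric and trilinear, with $\zeta\cdot T(\xi,\xi,\eta)=0$ whenever $\zeta\cdot\xi^\flat=0$. By the preceding paragraph, $T(\xi,\xi,\eta)=\theta(\xi,\eta)\xi^\flat$ with $\theta$ bilinear. Polarization and symmetry give

$$2\theta(\xi,\eta)\xi^\flat=2T(\xi,\eta,\xi)=\theta(\xi,\xi)\eta^\flat+\theta(\eta,\xi)\xi^\flat.$$

When $\xi^\flat$ and $\eta^\flat$ are independent, this gives $2\theta(\xi,\eta)=\theta(\eta,\xi)$. Exchanging $\xi$ and $\eta$ shows that $\theta$ vanishes on such pairs. They are dense, so $T=0$.

The functionals $T\mapsto\zeta\cdot T(\xi,\xi,\eta)$, with $\zeta\cdot\xi^\flat=0$, therefore span the dual of the space of symmetric trilinear maps. This proves (i).

In (ii), part (i) shows that $v$ is a polynomial of degree at most two. The first paragraph identifies its quadratic part. ∎

**Lemma 3:** For an orthogonally convex continuous system on $R^2$, there is a projective field $Q$ such that, for every $z\neq0$, the function $H(\cdot,z)-z\cdot Q$ is constant on each line orthogonal to $z$.

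**Proof:** Let $\delta=\operatorname{diam}F(0)$. For $x\ne0$ put $e=x/|x|$, let $e'$ be its rotation through a right angle, and define

$$v(x)=H(x,e)\,e+H(x,e')\,e'.$$

Choose $v(0)\in F(0)$. The map $v$ is measurable and locally bounded.

By (9), the sets $F(x)$ and $F(0)$ have the same width in the direction $e'$. So every point of $F(x)$ has the form $v(x)+\alpha e+\beta e'$ with $\alpha\ge0$ and $0\le\beta\le\delta$, and the value $\alpha=0$ occurs. Consequently

$$|H(x,z)-z\cdot v(x)|\le\delta\qquad\text{if }|z|=1,\ z\cdot x\ge0. \tag{10}$$

Every line has a unit normal $z$ with $z\cdot x\ge0$ along it. Thus (9) and (10) give the following property.

(∗) On every line, the normal component of $v$ is within $\delta$ of an affine function.

We show that (∗) places $v$ at bounded distance from a polynomial of degree at most two. Let $\rho$ be a smooth radial probability density supported in $1\le|\xi|\le2$. Let $\Pi_\xi$ be the orthogonal projection on $\xi^\perp$, and put

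$$V(x)=2\int\rho(\xi)\,\Pi_\xi\,v(x-\xi)\,d\xi.$$

Since $2\int\rho\,\Pi_\xi\,d\xi$ is the identity, (∗) gives

$$|V(x)-v(x)|=\Big|\int\rho(\xi)\,\Pi_\xi\big(v(x+\xi)+v(x-\xi)-2v(x)\big)\,d\xi\Big|\le4\delta.$$

For a test function $\phi$ and a unit vector $z\perp\xi$, integrate first along lines parallel to $\xi$. The affine function in (∗) contributes nothing, so

$$\Big|\int(z\cdot v)\,\partial_\xi^2\phi\Big|\le\delta\,\|\partial_\xi^2\phi\|_{L^1}.$$

The kernel defining $V$ is smooth and compactly supported. By Lemma 2(i), the third derivatives of $V$ are therefore bounded by an absolute constant times $\delta$. Taylor's formula gives a polynomial of degree at most two within $\kappa\delta$ of $v$ on the unit disc, where $\kappa$ is absolute.

For every $r\ge1$, the map $x\mapsto v(rx)$ satisfies (∗) with the same $\delta$. Hence there are polynomials $Q_r$ of degree at most two with $|v-Q_r|\le\kappa\delta$ on the disc of radius $r$. They are uniformly bounded on the unit disc, so a subsequence converges as $r\to\infty$. Its limit $Q$ satisfies $|v-Q|\le\kappa\delta$ everywhere.

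On a line with normal $z$ as in (10), the function $H(\cdot,z)-z\cdot Q$ is now a bounded polynomial, hence constant. By (9) the same holds for $-z$. In particular $z\cdot Q$ is affine on the line, so $Q$ is projective by Lemma 2(ii). ∎

**Proof of Theorem 6 under (A₁):** Choose orthonormal coordinates $x=(y,\tau)$ with $\Omega=\Omega'\times R^2$ and $0\in\Omega'$. Write $z=(z',\zeta)$ accordingly. If $n=2$, the variables $y$ and $z'$ are absent.

Fix $y$. Lemma 1, applied to the first $n-2$ components of $F(y,\tau)$, gives a linear map $L_y$. Lemma 3, applied to the last two components, gives a projective field with coefficients $M_y$ and $c_y$.

Let $\zeta\ne0$ and $0\ne\xi\perp\zeta$ in $R^2$. The slope in (9) is linear in $z=(z',0)+(0,\zeta)$. So the slope of $H(\cdot,z)$ in the direction $(0,\xi)$ is

$$z'\cdot L_y\xi+\zeta\cdot M_y\xi+(c_y\cdot\xi)(\zeta\cdot\tau). \tag{11}$$

The set $\{x\in\Omega:z\cdot x=s\}$ is a union of lines in this direction, one for each $y$. A finite convex function that is affine on two parallel lines has the same slope on both. To see this, apply the midpoint inequality to points moving along the lines in opposite directions. We may therefore evaluate (11) on the line with $y=0$, where it equals

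$$z'\cdot L_0\xi+\zeta\cdot M_0\xi+(c_0\cdot\xi)s.$$

This is also the slope of $z\cdot Q$ for the projective field

$$Q(x)=(L_0\tau,M_0\tau)+(c_0\cdot\tau)x.$$

After subtracting $Q$ from $F$, we may assume that all these slopes vanish.

Let $Z$ be the set of $P=(p,z',\zeta)$ with $\zeta\ne0$. For $P\in Z$ define

$$\Phi(y,P)=H((y,\tau),z),\qquad\text{where }p+z'\cdot y+\zeta\cdot\tau=0.$$

The value does not depend on which solution $\tau$ is chosen. The choice $\tau=-(p+z'\cdot y)\zeta/|\zeta|^2$ shows that $\Phi$ is continuous, positively homogeneous in $P$, and convex in $y$.

Suppose that $P_1$ and $P_2$ have independent components $\zeta_1,\zeta_2$. For each $y$, a single $\tau$ then solves both equations. Since $H$ is superadditive in $z$,

$$\Phi(y,P_1+P_2)\ge\Phi(y,P_1)+\Phi(y,P_2).$$

Such pairs are dense, so the closure of the hypograph of $\Phi(y,\cdot)$ is a convex cone. By continuity its fibres over $Z$ are unchanged. Every fibre is nonempty, because every $P$ is a sum of two points of $Z$. Every fibre is bounded above, because addition of a suitable point of the cone carries it into a fibre over $Z$. Thus $\Phi(y,\cdot)$ extends to a finite, concave, positively homogeneous function on $R^{n+1}$.

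It follows that

$$C(y,\tau)=\{V\in R^{n+1}:P\cdot V\ge\Phi(y,P)\text{ for all }P\in Z\}$$

is nonempty and compact, and that $\min P\cdot C(y,\tau)=\Phi(y,P)$. The graph of $C$ is convex because $\Phi$ is convex in $y$.

Finally take $P=(-z\cdot x,z)$. The minimum of $z\cdot v$ is then the same over the two sides of (8) when $\zeta\ne0$, and by continuity for all $z$. Hence $C$ is a lift. ∎

Before treating (A₂), we pass to homogeneous coordinates. Put

$$\hat\Omega=\{s\hat x:s>0,\ x\in\Omega\},\qquad \hat F(s\hat x)=\big(\{0\}\times sF(x)\big)+R\hat x.$$

Condition (3) becomes

$$\hat F(X_0)+\hat F(X_1)\subset\hat F(X_0+X_1)+\operatorname{span}(X_0,X_1). \tag{12}$$

With $C(s\hat x)=sC(x)$, condition (8) becomes

$$\hat F(X)=C(X)+RX, \tag{13}$$

where $C$ has nonempty compact values and its graph is a convex cone. Both conditions are invariant under linear changes of coordinates in $R^{n+1}$. So are the continuity of $F$ and the dimensions of its values.

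**Proof of Theorem 6 under (A₂):** Let $k=\max_x\dim F(x)\le n-2$. Let $E(X)$ be the linear space parallel to the affine hull of $\hat F(X)$. It contains $X$ and has dimension at most $k+1$.

Given $X,Y\in\hat\Omega$, write $X=\varepsilon Y+Y'$ with $\varepsilon>0$ and $Y'\in\hat\Omega$. Taking differences in (12) gives

$$E(Y)\subset E(X)+RY. \tag{14}$$

Choose $X_0$ such that $E_0=E(X_0)$ has dimension $k+1$. Choose $X_1\in\hat\Omega\setminus E_0$, and put $E_1=E(X_1)$. By (14),

$$E_0+E_1=E_0+RX_1=E_1+RX_0.$$

This space has dimension $k+2\le n$. Hence $\dim E_1=k+1$, and $W=E_0\cap E_1$ has dimension $k$. For $X\in\hat\Omega$ outside the proper subspace $E_0+E_1$, (14) gives

$$E(X)\subset(E_0+RX)\cap(E_1+RX)=W+RX.$$

By continuity, $E(X)\subset W+RX$ for all $X\in\hat\Omega\setminus W$.

Let $\pi$ be the quotient map modulo $W$, and put $d=n-k\ge2$. Near a point of $\hat\Omega\setminus W$, choose linear coordinates in which $\pi$ is the projection on the first $d+1$ coordinates and the first coordinate is positive. In the corresponding chart $X=(1,x)$, the first $d$ components of $F(x)$ form a single vector $v(x)$.

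Orthogonal convexity for $z=\pm(\zeta,0)$ shows that Lemma 2(ii) applies to $v$. So $v(x)=q+Mx+(c\cdot x)x^\flat$. The linear map $L$ defined by $L(1,x)=(-c\cdot x,\,q+Mx)$ then satisfies, locally,

$$\pi\hat F(X)=LX+R\,\pi X. \tag{15}$$

Suppose that $L$ and $L'$ both satisfy (15) on some open set. Then the polynomial identity $(L-L')X\wedge\pi X=0$ holds everywhere, so they give the same right side for all $X\notin W$. The set $\hat\Omega\setminus W$ is connected, since $W$ has codimension at least three. Hence one map $L$ satisfies (15) on all of it.

For $X\in\hat\Omega\setminus W$ define

$$C(X)=\{V\in\hat F(X):\pi V=LX\}.$$

Each line $V+RX$ in $\hat F(X)$ contains exactly one point of $C(X)$, and this point depends continuously on $(X,V)$. So $C$ is continuous and positively homogeneous, has nonempty compact values, and satisfies (13).

Let $V_i\in C(X_i)$, $i=0,1$, where now $X_0,X_1$ are any points of $\hat\Omega$ with $\pi X_0,\pi X_1$ independent. By (12),

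$$V_0+V_1=V+\alpha X_0+\beta X_1\qquad\text{for some }V\in C(X_0+X_1).$$

Applying $\pi$ gives $\alpha=\beta=0$. Such pairs are dense, so the closure of the graph of $C$ in $\hat\Omega\times R^{n+1}$ is a convex cone, with unchanged fibres off $W$.

The fibres over $W\cap\hat\Omega$ are nonempty, because each point there is a sum of two points of $\hat\Omega\setminus W$. They are compact, because addition of a fixed point of the graph carries them into fibres off $W$. The extended $C$ is continuous, since the functions $X\mapsto\min P\cdot C(X)$ are finite and convex. Thus (8) extends by continuity to all of $\Omega$. ∎

**Corollary 1:** For $n\ge2$, a continuous system on $R^n$ has exact duality if and only if it can be written as

$$\dot x=M(t)x+(c(t)\cdot x)\,x+u-u_0x,\qquad(u_0,u)\in U(t),$$

with each $U(t)\subset R^{n+1}$ compact and convex.

**Proof:** By Lemma 1, the lifts on $R^n$ are exactly the maps $C(t,x)=U(t)+(-c(t)\cdot x,\,M(t)x)$. Apply Theorem 6. ∎

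**Theorem 7 (Sharpness):** Let $n\ge2$, and suppose that $\Omega$ contains no plane. Then some autonomous continuous system on $\Omega$ has exact duality but is not fractionally convex. If $\Omega$ contains no line, its velocity sets can be taken of dimension $n-1$.

**Proof:** Let $\Lambda$ be the space of directions of lines in $\Omega$, so that $\dim\Lambda\le1$. Modulo $\{0\}\times\Lambda$, the closure of $\hat\Omega$ is a pointed cone, and so has a bounded cross-section. By the invariance of (12) and (13), we may assume that $\Omega$ either lies in the unit ball or equals $\Omega'\times R$ with $\Omega'$ bounded. By Theorem 5, it suffices to find an orthogonally convex system that has no lift.

*Case 1: $\Omega$ lies in the unit ball.* Write $x=(x_1,x')$ and consider

$$\dot x_1=x_1^3,\qquad\dot x'=2(1-|x|^2)\,w,\qquad w\in R^{n-1},\ |w|\le1.$$

Here $H=z_1x_1^3-2|z'|(1-|x|^2)$. If $z\cdot\xi=0$, then

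$$|z_1|\,\xi_1^2=|\xi_1|\,|z'\cdot\xi'|\le\tfrac12|z'|\,|\xi|^2.$$

Hence $\partial_\xi^2H=6z_1x_1\xi_1^2+4|z'||\xi|^2\ge0$, and the system is orthogonally convex.

The graph of a lift would contain a segment along which $x_1$ varies. On it, $u_0$ and $u_1$ would be affine functions of $x_1$ satisfying $u_1-u_0x_1=x_1^3$. This is impossible.

*Case 2: $\Omega=\Omega'\times R$.* Write $x=(y,\tau)$ and $z=(z',\zeta)$. Take a smooth function $\phi$ on $R^n$, supported in the unit ball, with $\phi(0)\ne0$. Put

$$H(x,z)=-|z|+\varepsilon\,\zeta\,\phi\big(z\cdot x/\zeta,\ z'/\zeta\big),$$

where the last term is zero for $\zeta=0$.

That term vanishes unless $|z'|\le|\zeta|$ and $|\tau|\le1+|y|$. It is therefore smooth for $z\neq 0$, and its Hessian in $z$ is $O(\varepsilon)$ uniformly for $x\in\Omega$ and $|z|=1$. By homogeneity this Hessian annihilates $z$. For small $\varepsilon>0$, the function $H$ is thus concave in $z$, and is the Hamiltonian of a bounded continuous system $F$.

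This system is orthogonally convex, since $H(\cdot,z)$ is constant on hyperplanes orthogonal to $z$. It depends on $\tau$, since $H(x,(0,1))=-1+\varepsilon\phi(\tau,0)$.

If $F$ had a lift, Lemma 1 would give $C(y,\tau)=C(y,0)+\tau V_y$. By (8), every velocity would lie on a polynomial curve $\tau\mapsto v(\tau)\in F(y,\tau)$. Bounded polynomials are constant, so $F$ would not depend on $\tau$. This is a contradiction. ∎

## 6. Mathematical Programming Problems

Charnes and Cooper [13] converted linear fractional programs into linear programs by introducing a scale variable. The same substitution applies to (8). For $S\subset R^n$, write $\hat S=\{s\hat x:s>0,\ x\in S\}$.

**Theorem 8 (Equivalent Program):** Let $F$ be a fractionally convex continuous system. Its lifts can be chosen measurable in $t$ and bounded on compact subsets of $I\times\Omega$. The feasible arcs of (CP), with a compact convex state constraint $D\subset\Omega$, are then exactly the arcs $x$ for which some absolutely continuous $X=s\hat x$ satisfies the convex constraints

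$$\dot X\in C(t,X),\qquad X(t)\in\hat D,\qquad X(a)\in\hat A,\qquad X(b)\in\{1\}\times B. \tag{16}$$

**Proof:** Adding a constant multiple of $\hat x$ to a lift gives another lift. Fix $x_*\in\Omega$, and normalize lifts so that the minimum of $u_0$ on $C(t,x_*)$ is zero.

Let $S\subset\Omega$ be a compact convex neighbourhood of $x_*$, and let $m$ bound the velocities on $I\times S$. Take $(u_0^i,u^i)\in C(t,x_i)$ with $x_i\in S$, and put $v_i=u^i-u_0^ix_i$. Convexity of the graph gives

$$\tfrac12(v_0+v_1)+\tfrac14(u_0^1-u_0^0)(x_1-x_0)\in F\big(t,\tfrac12(x_0+x_1)\big).$$

Hence $|u_0^1-u_0^0|\,|x_1-x_0|\le8m$. For each $x\in S$, some point of $S$ is at distance at least $\frac14\operatorname{diam}S$ from both $x$ and $x_*$. So all normalized lifts are bounded on $S$, uniformly in $t$.

Their functions $\sigma(x,P)=\min P\cdot C(t,x)$ are convex in $x$, concave in $P$ and locally uniformly bounded, hence locally equi-Lipschitz. The conditions defining a normalized lift pass to locally uniform limits. The pairs $(t,\sigma)$ therefore form a compact metrizable set, and the measurable selection theorem [14] gives a choice measurable in $t$.

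Given a feasible arc, select bounded measurable $(u_0,u)\in C(t,x(t))$ with $\dot x=u-u_0x$. Put $s(t)=\exp\big(-\int_t^bu_0\big)$. Then $X=s\hat x$ satisfies $\dot X=s(u_0,u)$, and hence (16). Conversely, the quotient rule applied to a solution of (16) gives $\dot x\in F(t,x)$. ∎

We close this section with three comparisons.

1) If $h=0$ and the only constraint in (2) is $x\in D$, with $A\subset D$, then (CP) is the static problem of minimizing $f$ on $A\cap B$. Theorem 4 then expresses its value as a supremum over half-spaces containing $A$. This is the familiar form of quasiconvex duality; compare Luenberger [15].

2) If the restriction $p+z\cdot x=0$ is deleted from (7), one obtains a Lagrangian type dual. It cannot distinguish the graph of $F(t,\cdot)$ from its convex hull. For example, minimize $x(1)$ subject to $\dot x=-x^2$, $0\le x\le1$ and $x(0)=\frac12$. Both (CP) and (FJD) have value $\frac13$. The convex hull admits $\dot x=-x$, so the Lagrangian value is at most $1/(2e)$.

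3) Suppose that $\Omega=\Omega'\times R$ and that the continuous system $F$ does not depend on $x_n$, as happens when $x_n$ accumulates an integral cost. For $z_n\ne0$, every segment in $\Omega'$ is the projection of a segment orthogonal to $z$. By continuity in $z$ and Theorem 5, exact duality is then equivalent to convexity of the graph of each $F(t,\cdot)$. In this case ordinary convexity cannot be weakened.

## 7. Conclusion

For compact systems, orthogonal convexity gives a Fritz John type dual with no gap and no regularity condition. For continuous systems it is equivalent to exact duality. When the domain contains a plane, or the velocity sets have codimension at least two, every system with exact duality becomes convex after one scale variable is introduced. Beyond these thresholds there are systems with exact duality that admit no such reduction. Systems with unbounded velocity sets are not covered by these results.
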